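\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}

\begin{document}

\title{On the distributional Bellman equation without recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
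\maketitle

\begin{abstract}
Distributional reinforcement learning describes a policy by the laws of its returns, which solve a distributional Bellman equation. Gerstenberg, Neininger and Spiegel determined when this equation is solvable on a finite state space. We give a necessary and sufficient condition for unique solvability on an arbitrary standard Borel state space. No recurrence, stationarity, moment or growth assumption is made, rewards may be vectors, and discounts may be random invertible matrices. The condition compares several runs of the process that end in the same state.

We also show that a solution exists exactly when the return converges almost surely after potential-based reward shaping, and we describe all solutions. For a class of chains that contains all finite chains and many null recurrent and transient ones, the potential is explicit and solvability is decided by a single series of reward tail probabilities.
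\end{abstract}

\noindent\textbf{Keywords:} distributional reinforcement learning; distributional Bellman equation; perpetuity; reward shaping; transient Markov chain; Helly's theorem; zero-two law\\
\textbf{AMS subject classifications:} Primary: 60H25, 60J05, Secondary: 60E05, 52A35, 90C40

\section{Introduction}

In reinforcement learning (RL) an agent collects rewards while it moves through a random environment. Its performance is measured by the discounted sum of these rewards, the \emph{return}. Distributional RL \cite{BDM,BDR} works with the law of the return instead of its mean. This law is computed from a fixed point equation, so one needs to know when the equation has a solution and when it has only one.

Let the states $\cS$ and the actions $\cA$ be standard Borel spaces. A Markov decision process is a probability kernel $\rho$ from $\cS\times\cA$ to $\cS\times\bR$, and a policy is a probability kernel $\pi$ from $\cS$ to $\cA$. In state $S_t$ the agent draws $A_t\sim\pi_{S_t}$ and receives $(S_{t+1},R_t)\sim\rho_{(S_t,A_t)}$. For a discount factor $\gamma\in(0,1)$, the return up to time $n$ is $G_n=\sum_{t<n}\gamma^tR_t$. The \emph{distributional Bellman operator} acts on measurable families $\nu=(\nu_s)_{s\in\cS}$ of laws on $\bR$ by
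\[
(\cT^\pi\nu)_s=\cL(R_0+\gamma W\mid S_0=s),\qquad\text{where $W\sim\nu_{S_1}$ given $(S_1,R_0)$}.
\]

For finite $\cS$ and $\cA$, Gerstenberg, Neininger and Spiegel \cite[Theorem~1]{GNS} proved the equivalence of four statements: $\cT^\pi$ has a fixed point; $G_n$ converges almost surely; the rewards at essential state-action pairs have a finite logarithmic moment; the iterates of $\cT^\pi$ converge. The fixed point is then unique. Alsmeyer and Buckmann \cite{AB} treat countable ergodic chains with random discounts. Both works rely on returns of the chain to a fixed state.

On general state spaces the picture changes. There may be infinitely many fixed points, or a unique one although the return diverges, or none although $\gamma^tR_t\to0$ and the reward in each state is bounded; see Examples~\ref{ex:lazy} and~\ref{ex:shift}. Two constructions account for all of this.

The first is \emph{reward shaping} \cite{NHR}. A measurable function $\phi:\cS\to\bR$, called a potential, turns $R_t$ into $R^\phi_t=R_t+\gamma\phi(S_{t+1})-\phi(S_t)$.

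The second is a comparison of two runs. Fix an initial state and $n\in\bN$, and let $T$ be uniform on $\{0,\dots,n-1\}$ and independent of the process. Let $(T',G')$ be a copy of $(T,G_T)$ that is conditionally independent of it given the final state $S_T$, and put
\begin{equation}\label{eq:D1}
D_n=\frac{|\gamma^{T'}G_T-\gamma^{T}G'|}{\gamma^{T}+\gamma^{T'}}.
\end{equation}

\begin{theorem}\label{thm:drl}
The operator $\cT^\pi$ has exactly one fixed point if and only if, for every initial state,
\[
(D_n)_{n\in\bN}\ \text{is tight}\qquad\text{and}\qquad \bP[T=T']\to0\ \text{ as }n\to\infty.
\]
Further, consider the following statements:
\begin{itemize}
\item[(i)] $\cT^\pi$ has a fixed point,
\item[(ii)] for some potential $\phi$, the series $\sum_t\gamma^tR^\phi_t$ converges almost surely from every initial state,
\item[(iii)] $(D_n)_{n\in\bN}$ is tight for every initial state,
\item[(iv)] for some $\nu$, the iterates $(\cT^\pi)^n\nu$ converge weakly at every state.
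\end{itemize}
Then (i), (ii) and (iv) are equivalent and imply (iii). If $\cS$ is countable, all four are equivalent.
\end{theorem}

In particular, once a solution exists, its uniqueness depends neither on the rewards nor on $\gamma$. It fails exactly when the elapsed time can, with non-vanishing probability, be read off from the current state. For a countable chain with transition matrix $P$ and initial state $s$ we have, with $0/0=0$,
\[
\bP[T=T']=\frac1n\sum_{s'\in\cS}\frac{\sum_{t<n}P^t(s,s')^2}{\sum_{t<n}P^t(s,s')}.
\]

Section~\ref{sec:notations} introduces a notation that also covers state-action returns, vector rewards and matrix discounts. The results are stated in that generality in Section~\ref{sec:results}; Theorem~\ref{thm:drl} is a special case of Theorem~\ref{thm:existence} and Corollaries~\ref{cor:wellposed} and~\ref{cor:clock}. Theorem~\ref{thm:all} describes all solutions. Theorem~\ref{thm:overlap} reduces (iii) to a one-step condition for a large class of chains and contains the theorem of \cite{GNS}. Earlier work is discussed in Remarks~\ref{rem:earlier}, \ref{rem:ideas} and~\ref{rem:finite}. Section~\ref{sec:proofs} contains the proofs.

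\subsection{The ordinary Bellman equation}

Expected returns, when they exist, satisfy the linear equation $v=r+\gamma Pv$, where $r$ is the mean reward. On infinite state spaces this equation is a poor guide to the distributional one. For the simple random walk on $\bZ$, the function $v(s)=z^s$ with $\gamma(z+z^{-1})=2$ solves $v=\gamma Pv$. So the ordinary equation is never uniquely solvable unless the growth of $v$ is restricted. By Theorem~\ref{thm:overlap}, the distributional equation for this chain has at most one solution among all families of laws. In Example~\ref{ex:shift} the ordinary equation is solvable and the distributional one is not.

\subsection{General notations}\label{sec:notations}

Let $\cX$ be a standard Borel space, $d\in\bN$, and $\kappa$ a probability kernel from $\cX$ to $\cX\times\bR^d\times\mathrm{GL}_d(\bR)$. Let $\Omega$ be the path space with coordinates $(X_t,R_t,\Gamma_t)_{t\in\bN_0}$ and shift $\theta$. Let $\cF_n$ be generated by $X_0,\dots,X_n$ and $(R_t,\Gamma_t)_{t<n}$. Under $\bP_\mu$ the state $X_0$ has law $\mu$, and given $\cF_t$ the triple $(X_{t+1},R_t,\Gamma_t)$ of next state, reward and discount has law $\kappa_{X_t}$. For $\mu=\delta_x$ we write $\bP_x$, $\bE_x$ and $\cL_x$. The transition kernel of $(X_t)$ is denoted by $P$. We speak of a \emph{constant discount} if $\Gamma_t$ is multiplication by a fixed $\gamma\in(0,1)$, and we then drop this coordinate from $\Omega$. Put
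\[
\Pi_n=\Gamma_0\cdots\Gamma_{n-1},\qquad G_n=\sum_{t<n}\Pi_tR_t,\qquad \Psi_n(w)=G_n+\Pi_nw .
\]
The random affine maps $\Psi_n$ are invertible and satisfy
\begin{equation}\label{eq:cocycle}
\Psi_{n+t}(w)=\Psi_n\big((\Psi_t\circ\theta^n)(w)\big).
\end{equation}

Let $\sM$ be the space of measures on $\bR^d$ of mass at most one, with the weak topology. For $\xi\in\sM$ we write $\xi(f)=\int f\,d\xi$, so that $\xi(1)$ is the mass, and $g\xi$ for the image of $\xi$ under a map $g$. Let $\sK$ be the set of measurable maps $\nu:\cX\to\sM$. The distributional Bellman operator and its homogeneous part act on $\sK$ by
\[
(\cT\nu)_x=\bE_x[\Psi_1\nu_{X_1}],\qquad (\cT_0\nu)_x=\bE_x[\Pi_1\nu_{X_1}].
\]
By the Markov property, $(\cT^n\nu)_x=\bE_x[\Psi_n\nu_{X_n}]$. A \emph{fixed point} of $\cT$ is a probability kernel $\eta\in\sK$ with $(\cT\eta)_x=\eta_x$ for every $x$, and likewise for $\cT_0$. For $d=1$ and a constant discount, the choices $\cX=\cS$ and $\cX=\cS\times\cA$ give the state and the state-action version of $\cT^\pi$.

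A \emph{potential} is a measurable map $\phi:\cX\to\bR^d$. The shaped rewards and returns are
\[
R^\phi_t=R_t+\Gamma_t\phi(X_{t+1})-\phi(X_t),\qquad
G^\phi_n=\Psi_n(\phi(X_n))=\phi(X_0)+\sum_{t<n}\Pi_tR_t^\phi .
\]
Let $B_\phi$ be the event that $G_n^\phi$ converges in $\bR^d$, and $G^\phi$ the limit. We write $\delta_\phi$ for the kernel $x\mapsto\delta_{\phi(x)}$.

In dimension $d$ we compare $d+1$ runs. Given $\mu$ and $n$, let $T$ be uniform on $\{0,\dots,n-1\}$ and independent of the path. On an extension of the probability space take a state $X^*$ and pairs $(T^{(i)},\Psi^{(i)})$, $0\le i\le d$, which are conditionally independent given $X^*$ and satisfy
\[
(X^*,T^{(i)},\Psi^{(i)})\overset{d}{=}(X_T,T,\Psi_T).
\]
Their dependence on $n$ is suppressed. With $\Pi^{(i)}$ the linear part of $\Psi^{(i)}$, define
\begin{equation}\label{eq:DH}
D_n=\min_{w\in\bR^d}\max_{0\le i\le d}|\Psi^{(i)}(w)|,\qquad
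H_n=\min_{|w|=1}\frac{\max_i|\Pi^{(i)}w|}{\min_i|\Pi^{(i)}w|}.
\end{equation}
For $d=1$ and a constant discount, $D_n$ is given by \eqref{eq:D1} and $H_n=\gamma^{-|T^{(0)}-T^{(1)}|}$.

\section{Results}\label{sec:results}

Uniqueness is governed by the following condition, in which the rewards do not appear:
\begin{equation}\label{U}
H_n\to\infty\ \text{ in $\bP_x$-probability for every }x\in\cX.\tag{U}
\end{equation}

\begin{theorem}\label{thm:existence}
Consider the following statements:
\begin{itemize}
\item[(i)] $\cT$ has a fixed point,
\item[(ii)] there is a potential $\phi$ with $\bP_x[B_\phi]=1$ for every $x$,
\item[(iii)] $(D_n)_{n\in\bN}$ is tight under $\bP_x$ for every $x$,
\item[(iv)] there is a probability kernel $\nu$ such that $(\cT^n\nu)_x$ converges weakly for every $x$.
\end{itemize}
Then (i), (ii) and (iv) are equivalent and imply (iii). If $\cX$ is countable or \eqref{U} holds, all four are equivalent. Moreover, for every initial law $\mu$,
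\begin{equation}\label{eq:beta}
\lim_{u\to\infty}\liminf_{n\to\infty}\bP_\mu[D_n\le u]
=\lim_{u\to\infty}\limsup_{n\to\infty}\bP_\mu[D_n\le u]
=\max_\phi\bP_\mu[B_\phi].
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:all}
If $\phi$ is as in Theorem~\ref{thm:existence}(ii), then
\[
\zeta\longmapsto\lim_{n\to\infty}\cT^n(\delta_\phi*\zeta),
\]
with convolution and weak limit taken state by state, is a bijection from the fixed points of $\cT_0$ onto those of $\cT$. Condition \eqref{U} holds if and only if $\zeta\equiv\delta_0$ is the only fixed point of $\cT_0$.
\end{theorem}

\begin{corollary}\label{cor:wellposed}
The operator $\cT$ has exactly one fixed point if and only if, under every $\bP_x$, the sequence $(D_n)$ is tight and $H_n\to\infty$ in probability. The fixed point is then given by
\begin{equation}\label{eq:variational}
\eta_x(f)=\lim_{n\to\infty}\ \sup_{\phi}\ \frac1n\sum_{t<n}\bE_x\big[f(G_t^\phi)\big],\qquad 0\le f\in C_0(\bR^d).
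\end{equation}
\end{corollary}

\begin{remark}\label{rem:earlier}
For $|\cX|=d=1$ all fixed points were found by Vervaat \cite{Ver} and by Goldie and Maller \cite{GM}. Alsmeyer and Buckmann \cite[Theorems~3.4 and~3.10]{AB} extended this to ergodic chains on countable $\cX$, still with $d=1$. Besides \cite{GNS}, theirs is the closest earlier work we know. Their integral tests concern one excursion from a state. Where they apply, they are more explicit than (iii), which involves the $n$-step laws. Matrix discounts in distributional RL are studied in \cite{DT}, where uniform norm bounds give sufficient conditions for contraction.
\end{remark}

\begin{remark}\label{rem:ideas}
The equivalence of (ii) and (iii) is modelled on the theorem that tight cocycles over a measure preserving map are coboundaries \cite{MS,AW}. Dolgopyat and Sarig \cite{DS} prove a result of this kind for uniformly bounded additive functionals of uniformly elliptic inhomogeneous chains. They also compare paths with common endpoints. Descriptions of the form ``particular plus homogeneous solution'' are known for smoothing transforms \cite{AM}. The classical tools used in our proofs are credited where they appear.
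\end{remark}

\begin{remark}[Scope]
Transitions with $\Gamma_t=0$ can be included. Give them any invertible discount and send them to a new absorbing state with reward $0$ and discount $1/2$, at which every fixed point equals $\delta_0$. Other singular discounts are not covered.

If $\cX$ is uncountable and \eqref{U} fails, then (iii) need not imply (i). Let $\cX=[0,\infty)^{\bN_0}$, let the chain move by the left shift, let the reward in state $x$ be $x_0$, and let the discount be constant. The equation $R_0^\phi=0$ can be solved along each forward orbit: step by step if the orbit is infinite, and by a geometric series if it is finite. So (iii) holds by \eqref{eq:beta}. Now let $\mu$ be the law of an iid sequence with infinite logarithmic moment. Under $\bP_\mu$ we have $G_n\to\infty$ almost surely, while $\gamma^n\phi(X_n)\to0$ in probability for every $\phi$ by stationarity. Hence (ii) fails.
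\end{remark}

For the rest of this section the discount is constant. A \emph{clock} is a measurable $h:\cX\to\bR$ such that $h(X_t)-t$ converges in $\bR$ with positive $\bP_x$-probability for some $x$.

\begin{corollary}\label{cor:clock}
For a constant discount the following are equivalent: condition \eqref{U}; the chain has no clock; $\bP_x[T^{(0)}=T^{(1)}]\to0$ for every $x$.
\end{corollary}

Next we make the potential explicit. We assume the hypothesis of the zero-two law \cite{OS,Fog,Der}: there are integers $m\ge0$, $\ell\ge1$ and a number $\varepsilon\in(0,1)$ such that
\begin{equation}\label{O}
\text{the measure }P^m(x,\cdot)\wedge P^{m+\ell}(x,\cdot)\text{ has mass at least $\varepsilon$ for every }x\in\cX.\tag{O}
\end{equation}
Every finite chain satisfies \eqref{O}, because $P^{n\ell}$ converges for a suitable $\ell$. So do Doeblin chains, chains with holding probabilities bounded away from zero, simple random walks on graphs of bounded degree, and random walks with nondegenerate Gaussian steps.

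Let $Q(x,\cdot)$ be the measure in \eqref{O}, normalized to mass one. Given $x$, draw $y\sim Q(x,\cdot)$, and then independently $U\sim\cL_x(G_m\mid X_m=y)$ and $U'\sim\cL_x(G_{m+\ell}\mid X_{m+\ell}=y)$. Define
\begin{equation}\label{eq:psi}
\psi(x)=c\big(\cL(V)\big),\qquad V=\frac{U'-\gamma^\ell U}{1-\gamma^\ell}.
\end{equation}
Here $c$ is the center from Lemma~\ref{lem:center} below, which for $d=1$ is a median. The kernel $Q$ and the conditional laws can be chosen measurable in all arguments \cite[Chapter~1]{Kal}, so $\psi$ is a potential. It depends only on the first $m+\ell$ steps of the process. Put
\[
q_y(t)=\bP_y\big[\log^+|R_0^\psi|>t\log(1/\gamma)\big].
\]

\begin{theorem}\label{thm:overlap}
Let the discount be constant and assume \eqref{O}. Then \eqref{U} holds and the following are equivalent:
\begin{itemize}
\item[(i)] $\cT$ has a fixed point,
\item[(ii)] $\sum_t\gamma^t|R_t^\psi|<\infty$ holds $\bP_x$-almost surely for every $x$,
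\item[(iii)] $\sum_t q_{X_t}(t)<\infty$ holds $\bP_x$-almost surely for every $x$,
\item[(iv)] $(\cT^n\delta_\psi)_x$ converges weakly for every $x$.
\end{itemize}
In this case the only fixed point is $\eta_x=\cL_x(G^\psi)$.
\end{theorem}

\begin{remark}\label{rem:finite}
For finite $\cX$ this is the theorem of \cite{GNS}. Indeed, $\psi$ is bounded, so shaping does not affect convergence, and the starting kernel in (iv) is irrelevant. Inessential states contribute finitely many terms to (iii). If an essential state $y$ is visited at all, the time of its $j$-th visit grows linearly in $j$. Since $q_y$ is nonincreasing, (iii) says that $\sum_tq_y(t)<\infty$, that is $\bE_y[\log^+|R_0|]<\infty$, for every essential $y$.
\end{remark}

\begin{example}[Lazy chains]\label{ex:lazy}
Let $d=1$, $P(x,\{x\})\ge\varepsilon$ and $R_t=r(X_t)$. With $m=0$ and $\ell=1$ we get $\psi=r/(1-\gamma)$ and $R_t^\psi=\frac{\gamma}{1-\gamma}(r(X_{t+1})-r(X_t))$. By Theorem~\ref{thm:overlap} and telescoping, a fixed point exists if and only if $\sum_t\gamma^t|r(X_t)|<\infty$ almost surely from every state.

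Take the simple random walk on $\bZ$ with holding probability $1/2$, and $r(x)=\exp(ax^2/\log\log|x|)$ for $|x|\ge3$, where $a>0$. The law of the iterated logarithm gives $\limsup_t t^{-1}\log^+|r(X_t)|=a$. So there is a unique fixed point if $a<\log(1/\gamma)$ and none if $a>\log(1/\gamma)$. Unlike in the finite case, solvability depends on $\gamma$.

For the same walk let instead $R_t=\phi(X_t)-\gamma\phi(X_{t+1})$ with $\phi(x)=\exp(x^4)$. Then $\delta_\phi$ is the unique fixed point, while $G_n=\phi(X_0)-\gamma^n\phi(X_n)\to-\infty$ in probability. Hence shaping cannot be omitted, and the iterates need not converge from every starting kernel.
\end{example}

\begin{example}[A chain with a clock]\label{ex:shift}
Let $\cX=\bN_0$ and $X_{t+1}=X_t+1$. Let the reward in state $x$ be $\pm\gamma^{-x}(x+1)^{-b}$ with a fair sign. For $b=1/2$ we have $\gamma^tR_t\to0$, but $D_n\to\infty$ in probability by the central limit theorem, so there is no fixed point. For $b=1$ the return converges and there are infinitely many fixed points. However, no shaped return converges absolutely, since shaping only adds constants to the terms. Thus \eqref{O} cannot be dropped from Theorem~\ref{thm:overlap}, whichever potential is used.
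\end{example}

\begin{example}[Random walks on countable groups]
If the supports of two different convolution powers of the step law meet, then \eqref{O} holds. Otherwise the position determines the time, and there is a clock. So solutions are unique for the walk on $\bZ$ with steps $1$ and $2$, although it never revisits a state. They are never unique for the walk on $\bZ^2$ with steps $(1,0)$ and $(0,1)$.
\end{example}

\subsection{Connection to multivariate fixed point equations}

For finitely many states, \cite[Corollary~1]{GNS} identifies the solution with the marginals of a solution of one multivariate equation. This extends to countably many states and to every fixed point. Let $\cX$ be countable, $d=1$ and the discount constant. A \emph{coupling} is a random family $(J_x,\widetilde R_x)_{x\in\cX}$ with $(J_x,\widetilde R_x)\sim\kappa_x$ for each $x$.

\begin{corollary}
For every coupling, the fixed points of $\cT$ are exactly the families of marginal laws of the random elements $Z$ of $\bR^{\cX}$ that are independent of the coupling and satisfy
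\[
(Z_x)_{x\in\cX}\overset{d}{=}(\widetilde R_x+\gamma Z_{J_x})_{x\in\cX}.
\]
\end{corollary}

\begin{proof}
The marginals of such a $Z$ form a fixed point by the definition of $\cT$. Conversely, let $\eta$ be a fixed point. Lemma~\ref{lem:path}(b) below gives a measurable $M:\Omega\to\sM$ with $M=\Psi_1(M\circ\theta)$ and $\bE_xM=\eta_x$. Take iid copies of the coupling, indexed by $t\in\bN_0$. Let $\omega_x$ be the path from $x$ driven by these copies, and $\omega'_x$ the path from $x$ driven by the copies with $t\ge1$. For an independent uniform variable $\upsilon$, let $Z_x$ and $Z'_x$ be the lower $\upsilon$-quantiles of $M(\omega_x)$ and $M(\omega_x')$. Then $Z_x\sim\eta_x$, and $Z'\overset{d}{=}Z$ is independent of the copy $(J,\widetilde R)$ with index $0$. Since $\theta\omega_x=\omega'_{J_x}$, we have $Z_x=\widetilde R_x+\gamma Z'_{J_x}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

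An event $B\subseteq\Omega$ is \emph{invariant} if $\theta^{-1}B=B$. We use two facts from martingale theory, see \cite[Chapter~4]{Dur}.
\begin{itemize}
\item[(F1)] If uniformly bounded variables $Z_n$ on $\Omega$ converge almost surely to $Z$, then $\bE_\mu[Z_n\mid\cF_n]\to Z$ almost surely. In particular, $\bP_{X_n}[B]\to1_B$ almost surely for invariant $B$.
\item[(F2)] Let $(\mathcal G_j)$ be a filtration and $E_j\in\mathcal G_{j+1}$. Almost surely, only finitely many $E_j$ occur if and only if $\sum_j\bP[E_j\mid\mathcal G_j]<\infty$.
\end{itemize}
We also use Helly's theorem: a finite family of convex sets in $\bR^d$, or any family of compact convex sets, has a common point if every $d+1$ of its members do. The first lemma is a form of Rado's centerpoint theorem \cite{Rad}.

\begin{lemma}\label{lem:center}
There is a measurable $c:\sM\to\bR^d$ such that for every $\xi\neq0$:
\begin{itemize}
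\item[(a)] $c(g\xi)=g(c(\xi))$ for every invertible affine map $g$,
\item[(b)] $c(\xi)\in K$ for every compact convex $K$ with $\xi(K)>\frac{d}{d+1}\xi(1)$.
\end{itemize}
In particular, $\xi_n\to\delta_z$ implies $c(\xi_n)\to z$.
\end{lemma}

\begin{proof}
Call the sets in (b) heavy. Any $d+1$ heavy sets meet, because the masses of their complements sum to less than $\xi(1)$. So the intersection $C(\xi)$ of all heavy sets is nonempty, compact and convex, and $C(g\xi)=g(C(\xi))$. Let $c(\xi)$ be the centroid of $C(\xi)$ with respect to Lebesgue measure on its affine hull, and let $c(0)=0$. Then (a) and (b) hold.

Every compact convex set is an intersection of polytopes with rational vertices. Enumerate these polytopes. The intersection of the first $j$ heavy ones is a measurable function of $\xi$ and tends to $C(\xi)$ in the Hausdorff metric. The compact convex sets of a given dimension form a Borel set on which the centroid is continuous. Hence $c$ is measurable. The last claim follows from (b) applied to small balls around $z$.
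\end{proof}

A measurable $M:\Omega\to\sM$ is \emph{equivariant} if $M=\Psi_1(M\circ\theta)$ everywhere. A \emph{pathwise solution} $(B,Y)$ consists of an invariant event $B$ and a measurable $Y:B\to\bR^d$ with $Y=\Psi_1(Y\circ\theta)$ on $B$. In that case $1_B\delta_Y$ is equivariant. By \eqref{eq:cocycle}, $(B_\phi,G^\phi)$ is a pathwise solution for every potential $\phi$. Countably many pathwise solutions $(B_j,Y_j)$ can be \emph{patched} to one on $\bigcup_jB_j$ by using $Y_j$ on $B_j\setminus\bigcup_{i<j}B_i$. Finally, put $\lambda_\mu=\sum_{t\ge0}2^{-t-1}\mu P^t$.

The martingale in the next lemma goes back to Furstenberg \cite{Fur} and was used for affine recursions in \cite{BP}. On the line, passing from its limit to a median is a known device, see \cite[Theorem~1.8.4]{Arn}.

\begin{lemma}\label{lem:path}
\begin{itemize}
\item[(a)] Let $M$ be equivariant and $\eta_x=\bE_xM$. Then $\cT\eta=\eta$, and $\Psi_n\eta_{X_n}\to M$ almost surely under every $\bP_\mu$.
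\item[(b)] For $\eta\in\sK$ let $M^\eta=\lim_n\Psi_n\eta_{X_n}$ where the weak limit exists, and $M^\eta=0$ elsewhere. Then $M^\eta$ is equivariant. If $\cT\eta=\eta$ holds $\lambda_\mu$-almost everywhere, the limit exists $\bP_\mu$-almost surely and $\bE_\mu M^\eta=\int\eta_x\,\mu(dx)$.
\item[(c)] If $M$ is equivariant, then $(\{M\ne0\},c(M))$ is a pathwise solution.
\item[(d)] For every pathwise solution $(B,Y)$ there is a potential $\phi$ such that $G_n^\phi\to Y$ almost surely on $B$ under every $\bP_\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Iterating gives $M=\Psi_n(M\circ\theta^n)$. By the Markov property, $\bE_\mu[M(f)\mid\cF_n]=(\Psi_n\eta_{X_n})(f)$ for bounded measurable $f$. The case $n=1$ gives $\cT\eta=\eta$. Martingale convergence for $f=1$ and for $f$ in a countable dense subset of $C_0(\bR^d)$ gives the weak convergence.

(b) Equivariance follows from \eqref{eq:cocycle}, since $\Psi_1$ acts on $\sM$ as a homeomorphism fixing $0$. Under the additional assumption, $(\Psi_n\eta_{X_n})(f)$ is a bounded $\bP_\mu$-martingale for every bounded measurable $f$. Hence $\Psi_n\eta_{X_n}$ almost surely has a vague limit $M'$, and $\bE_\mu M'=\int\eta_x\,\mu(dx)$. The masses converge almost surely as well. Their limit is at least $M'(1)$ and has the same expectation, so it equals $M'(1)$. Thus the convergence is weak.

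(c) This is Lemma~\ref{lem:center}(a).

(d) Let $\eta_x=\bE_x[1_B\delta_Y]$ and $\phi(x)=c(\eta_x)$. By (a), $\Psi_n\eta_{X_n}\to\delta_Y$ almost surely on $B$. On such a path $\eta_{X_n}\neq0$ for large $n$, and Lemma~\ref{lem:center} yields $G_n^\phi=c(\Psi_n\eta_{X_n})\to Y$.
\end{proof}

We obtain equivariant measures by Krylov--Bogolyubov averaging.

\begin{lemma}\label{lem:compact}
Fix $\mu$, and let $\nu^{(n)}\in\sK$ be given for infinitely many $n$. There is an equivariant $M$ such that along a subsequence
\[
\bE_\mu\big[\Psi_T\nu^{(n)}_{X_T}\big]\to\bE_\mu M\quad\text{vaguely}.
\]
If $B$ is invariant and every $\nu^{(n)}$ vanishes on $\{x:\bP_x[B]>1/2\}$, then in addition $M=0$ holds $\bP_\mu$-almost surely on $B$.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_\mu$ and $\eta^{(n)}=\frac1n\sum_{t<n}\cT^t\nu^{(n)}$, so that $\eta_x^{(n)}=\bE_x[\Psi_T\nu^{(n)}_{X_T}]$. Modulo $\lambda$-null sets, $\sK$ is a weak$^*$ compact subset of the dual of the separable space $L^1(\lambda;C_0(\bR^d))$. This is the compactness theorem for Young measures, see \cite{Val}. So there is $\eta\in\sK$ such that along a subsequence
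\begin{equation}\label{eq:weakstar}
\int\eta_x^{(n)}(h_x)\,\lambda(dx)\to\int\eta_x(h_x)\,\lambda(dx)\qquad\text{for all }h\in L^1(\lambda;C_0(\bR^d)).
\end{equation}
Since $\lambda P\le2\lambda$, there is a density $p=d(\lambda P)/d\lambda\le2$. For measurable $A\subseteq\cX$ and $f\in C_0(\bR^d)$ define, using a regular conditional law,
\[
h_y(w)=p(y)\,\bE_\lambda\big[1_A(X_0)f(\Psi_1(w))\mid X_1=y\big].
\]
As $\Psi_1$ is invertible, dominated convergence shows $h_y\in C_0(\bR^d)$. For every $\nu\in\sK$ we have $\int_A(\cT\nu)_x(f)\,\lambda(dx)=\int\nu_y(h_y)\,\lambda(dy)$. At each state, $\cT\eta^{(n)}-\eta^{(n)}$ has total variation at most $2/n$. Therefore \eqref{eq:weakstar} gives $\int_A(\cT\eta)_x(f)\,\lambda(dx)=\int_A\eta_x(f)\,\lambda(dx)$, so $\cT\eta=\eta$ holds $\lambda$-almost everywhere. Take $M=M^\eta$. The first claim follows from Lemma~\ref{lem:path}(b), \eqref{eq:weakstar} and $\mu\le2\lambda$.

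For the second claim let $b(x)=\bP_x[B]$. By (F1), $\eta_x^{(n)}(1)\le\bP_x[b(X_T)\le1/2]\to1-b(x)$. With \eqref{eq:weakstar} this gives $\eta_x(1)\le1-b(x)$ for $\lambda$-almost every $x$. Hence $M(1)=\lim_t\eta_{X_t}(1)\le1-1_B$ almost surely.
\end{proof}

The next lemma explains why $d+1$ runs are compared. It turns a terminal value that suits all runs into one that depends only on the final state and on independent randomness. The argument adapts a standard proof of the fractional Helly theorem of Katchalski and Liu \cite{KL}, see \cite[Section~8.1]{Mat}.

\begin{lemma}\label{lem:helly}
Fix $\mu$ and $n$. Let $F\subseteq\cX$ be measurable, let $C_0,\dots,C_d$ be closed balls, and let
\[
\alpha=\bP_\mu\big[X^*\in F\text{ and there is $w$ with }\Psi^{(i)}(w)\in C_i\text{ for all }i\big].
\]
Then there is $\nu\in\sK$, vanishing outside $F$, with $\bE_\mu[\Psi_T\nu_{X_T}](C_0\cup\dots\cup C_d)\ge\alpha/(d+1)$.
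\end{lemma}

\begin{proof}
Let $K_i=(\Psi^{(i)})^{-1}(C_i)$. Let $W_j$ be the point of smallest norm in $\bigcap_{i\ne j}K_i$, left undefined if this set is empty. The distance of this set from $0$ is lower semicontinuous in $(\Psi^{(i)})_{i\neq j}$. So $W_j$, as a function of these maps, has a Borel graph and is measurable.

Suppose $\bigcap_iK_i\neq\emptyset$, and let $w$ be its point of smallest norm. The open ball $\{z:|z|<|w|\}$ and $K_0,\dots,K_d$ have no common point. By Helly's theorem some $d+1$ of these $d+2$ sets have no common point, and the ball must be among them. Hence $w=W_j$ for some $j$, and in particular $W_j\in K_j$.

It follows that $\bP_\mu[X^*\in F,\ \Psi^{(j)}(W_j)\in C_j]\ge\alpha/(d+1)$ for some fixed $j$. Since $W_j$ and $\Psi^{(j)}$ are conditionally independent given $X^*$, the kernel $\nu_y=1_F(y)\,\bP_\mu[W_j\text{ is defined},\,W_j\in\cdot\mid X^*=y]$ has the required property.
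\end{proof}

Lemmas~\ref{lem:path}--\ref{lem:helly} use only that the $\Psi_n$ are $\cF_n$-measurable invertible affine maps satisfying \eqref{eq:cocycle}. They therefore also hold for $\Pi_n$ and $\cT_0$. We call a measurable $N:\Omega\to\sM$ \emph{homogeneous} if $N=\Pi_1(N\circ\theta)$ everywhere. Let $(B,Y)$ be a pathwise solution. Since $\Psi_1(z)-\Psi_1(z')=\Pi_1(z-z')$, for $N$ vanishing outside $B$ we have
\begin{equation}\label{eq:translate}
N\text{ is homogeneous}\iff \delta_Y*N\text{ is equivariant},
\end{equation}
where $\delta_Y*N$ is read as $0$ outside $B$.

\subsection{Existence: Proof of Theorem~\ref{thm:existence}}

The proof needs two propositions on condition \eqref{U}.

\begin{proposition}\label{prop:H}
Let $x\in\cX$. Then $H_n\to\infty$ in $\bP_x$-probability if and only if every homogeneous $N$ satisfies $N(\bR^d\setminus\{0\})=0$ $\bP_x$-almost surely.
\end{proposition}

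\begin{proof}
Suppose $\bP_x[H_n\le u]\ge\alpha>0$ for infinitely many $n$. Cover the annulus $\{1\le|z|\le u\}$ by $k$ closed balls not containing $0$, and let $C$ be their union. If $H_n\le u$, some $w$ is mapped into the annulus by all $\Pi^{(i)}$. So for each such $n$ there are balls $C_0,\dots,C_d$ of the cover such that, with probability at least $\alpha k^{-d-1}$, some $w$ satisfies $\Pi^{(i)}w\in C_i$ for all $i$. Lemma~\ref{lem:helly} gives $\nu^{(n)}$ with
\[
\bE_x\big[\Pi_T\nu^{(n)}_{X_T}\big](C)\ge\alpha k^{-d-1}/(d+1).
\]
Since $C$ is compact, Lemma~\ref{lem:compact} gives a homogeneous $N$ with $\bE_x[N(C)]>0$.

Conversely, let a homogeneous $N$ charge $\bR^d\setminus\{0\}$ with positive $\bP_x$-probability. Its restriction to $\bR^d\setminus\{0\}$ is homogeneous, so we may assume $N(\{0\})=0$. Let $\zeta_y=\bE_yN$ and $a=\zeta_x(1)>0$. By Lemma~\ref{lem:path}(a), $\bE_x[\Pi_T\zeta_{X_T}]=\zeta_x$ for every $n$. Given $X^*$ and the runs, draw $W$ from $\zeta_{X^*}$, leaving it undefined with the remaining probability. Then
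\[
\bP_x\big[W\text{ is defined},\ \Pi^{(i)}W\in\cdot\,\big]=\zeta_x\qquad\text{for each }i.
\]
Choose $u$ such that $\zeta_x$ has mass at most $a/(2d+2)$ outside $\{1/u\le|z|\le u\}$. A union bound gives $\bP_x[H_n\le u^2]\ge a/2$ for every $n$.
\end{proof}

\begin{proposition}\label{prop:formula}
Assume \eqref{U}. If $\bP_x[B_\phi]=1$, then for $0\le f\in C_0(\bR^d)$,
\[
\bE_x[f(G^\phi)]=\lim_{n\to\infty}\sup_{\chi}\bE_x[f(G_T^\chi)],
\]
where $\chi$ runs over all potentials. For each $n$ the supremum is a measurable function of $x\in\cX$.
\end{proposition}

\begin{proof}
Taking $\chi=\phi$ shows that the lower limit of the suprema is at least $\bE_x[f(G^\phi)]$. For the upper limit, choose a subsequence along which it is attained and potentials $\chi_n$ that come within $1/n$ of the supremum. By Lemma~\ref{lem:compact} with $\nu^{(n)}=\delta_{\chi_n}$, the upper limit equals $\bE_x[M(f)]$ for some equivariant $M$. By \eqref{eq:translate}, $1_{B_\phi}(\delta_{-G^\phi}*M)$ is homogeneous. Proposition~\ref{prop:H} shows that $M$ is $\bP_x$-almost surely concentrated at $G^\phi$. Hence $M(f)\le f(G^\phi)$, which proves the formula.

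Fix a countable algebra generating the $\sigma$-field of $\cX$. Consider the potentials with finitely many values, all in $\mathbb Q^d$, whose level sets lie in this algebra. They form a countable family, and under any law on $\cX$ every potential is a limit in probability of its members. By bounded convergence the supremum may be restricted to this family. So it is measurable in $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
We begin with \eqref{eq:beta}. Patch the pathwise solutions $(B_{\phi_j},G^{\phi_j})$ of a maximizing sequence and apply Lemma~\ref{lem:path}(d). This shows that the maximum is attained by some $\phi$. Let $B=B_\phi$ and $F=\{x:\bP_x[B]\le1/2\}$. By (F1), the indicator of $\{X_t\notin F\}$ tends to $1_B$ almost surely. Testing the minimum in \eqref{eq:DH} with $w=\phi(X^*)$ gives
\[
\bP_\mu[D_n\le u]\ge\bP_\mu[X_T\notin F]-(d+1)\,\bP_\mu[X_T\notin F,\ |G_T^\phi|>u].
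\]
The lower limit of the right side is at least $\bP_\mu[B]-(d+1)\bP_\mu[B,\ \sup_t|G_t^\phi|>u]$, which tends to $\bP_\mu[B]$ as $u\to\infty$.

For the upper bound it suffices to show $\bP_\mu[X^*\in F,\ D_n\le u]\to0$ for every $u$. Suppose not. Apply Lemma~\ref{lem:helly} with all $C_i=\{|z|\le u\}$, and then Lemma~\ref{lem:compact}. We obtain an equivariant $M$ with $\bP_\mu[M\ne0]>0$ that vanishes almost surely on $B$. By Lemma~\ref{lem:path}(c) and patching there is a pathwise solution on $B\cup\{M\neq0\}$. By Lemma~\ref{lem:path}(d) this contradicts the maximality of $\phi$. So \eqref{eq:beta} holds, and (ii)$\Rightarrow$(iii) follows.

(i)$\Rightarrow$(ii). If $\eta$ is a fixed point, Lemma~\ref{lem:path}(b) shows that $M^\eta$ has mass one $\bP_x$-almost surely for every $x$. Apply parts (c) and (d) of that lemma.

(ii)$\Rightarrow$(iv). We have $(\cT^n\delta_\phi)_x=\cL_x(G_n^\phi)$.

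(iv)$\Rightarrow$(i). The limit $\eta$ is a probability kernel. For bounded continuous $f$, let $n\to\infty$ in $(\cT^{n+1}\nu)_x(f)=\bE_x[(\cT^n\nu)_{X_1}(f\circ\Psi_1)]$. Dominated convergence gives $\eta=\cT\eta$.

Now assume (iii). By \eqref{eq:beta}, for each $x$ there is a potential $\phi_x$ with $\bP_x[B_{\phi_x}]=1$. If $\cX$ is countable, patching and Lemma~\ref{lem:path}(d) give (ii).

If instead \eqref{U} holds, define $\eta_x=\cL_x(G^{\phi_x})$. By Proposition~\ref{prop:formula}, $\eta_x$ does not depend on the choice of $\phi_x$ and is measurable in $x$. Fix $x$, write $\phi=\phi_x$, and let $\xi_y=\bE_y[1_{B_\phi}\delta_{G^\phi}]$. Then $\xi_y=\eta_y$ whenever $\bP_y[B_\phi]=1$. This is the case for $y=x$ and, since $B_\phi$ is invariant, for $P(x,\cdot)$-almost every $y$. By Lemma~\ref{lem:path}(a), $(\cT\eta)_x=(\cT\xi)_x=\xi_x=\eta_x$. Hence (i) holds.
\end{proof}

\subsection{Uniqueness: Proofs of Theorem~\ref{thm:all} and Corollaries~\ref{cor:wellposed} and~\ref{cor:clock}}

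\begin{proof}[Proof of Theorem~\ref{thm:all}]
Identify random measures that agree $\bP_x$-almost surely for every $x$. By Lemma~\ref{lem:path}(a) and (b), $M\mapsto(\bE_xM)_{x}$ is a bijection from the equivariant random measures of mass one onto the fixed points of $\cT$. The same holds for homogeneous random measures and $\cT_0$. By \eqref{eq:translate}, $N\mapsto\delta_{G^\phi}*N$ is a bijection between the two classes of random measures. If $\zeta_x=\bE_xN$, then Lemma~\ref{lem:path}(a) gives
\[
\big(\cT^n(\delta_\phi*\zeta)\big)_x=\bE_x\big[\delta_{G_n^\phi}*\Pi_n\zeta_{X_n}\big]\to\bE_x\big[\delta_{G^\phi}*N\big].
\]
This proves the first claim.

Under \eqref{U}, every homogeneous $N$ of mass one equals $\delta_0$ by Proposition~\ref{prop:H}. If \eqref{U} fails, that proposition gives a state $x$ and a homogeneous $N$ that charges $\bR^d\setminus\{0\}$ with positive $\bP_x$-probability. Then $N+(1-N(1))\delta_0$ yields a second fixed point of $\cT_0$.
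\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wellposed}]
The equivalence follows from Theorems~\ref{thm:existence} and~\ref{thm:all}. Formula \eqref{eq:variational} is Proposition~\ref{prop:formula}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clock}]
Let $h$ be a clock, and let $B$ be the invariant event on which $h(X_t)-t$ converges. On $B$ the limit $Z=\lim_t\gamma^{t-h(X_t)}$ is positive and $Z=\gamma\,(Z\circ\theta)$. For a unit vector $e$, the measure $1_B\delta_{Ze}$ is homogeneous. So \eqref{U} fails by Proposition~\ref{prop:H}.

Conversely, if \eqref{U} fails, take a homogeneous $N$ that charges $\bR^d\setminus\{0\}$ with positive probability from some state. Let $M$ be the image under $z\mapsto\log_{1/\gamma}|z|$ of its restriction to $\bR^d\setminus\{0\}$. Then $M$ is equivariant for the maps $w\mapsto w-n$ on $\bR$. Applied to these maps, Lemma~\ref{lem:path}(c) and (d) give a potential $h$ such that $h(X_n)-n$ converges almost surely on $\{M\neq0\}$. This is a clock.

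It follows that \eqref{U} does not depend on $d$. Taking $d=1$, where $H_n=\gamma^{-|T^{(0)}-T^{(1)}|}$, shows that it implies $\bP_x[T^{(0)}=T^{(1)}]\to0$.

Finally, let $h$ and $B$ be as in the first paragraph, and let $A=\{|h(X_t)-h(X_0)-t|<1/2\text{ for all }t\}$. On $B$ we have $1_A\circ\theta^n\to1$. By (F1) applied to $1_B\cdot(1_A\circ\theta^n)$, we get $\bP_{X_n}[A]\to1$ almost surely on $B$. So $\bP_y[A]\ge3/4$ for some $y$. With $\bP_y$-probability at least $1/2$, both $T^{(0)}$ and $T^{(1)}$ differ from $h(X^*)-h(y)$ by less than $1/2$. Hence $\bP_y[T^{(0)}=T^{(1)}]\ge1/2$ for every $n$.
\end{proof}

\subsection{The one-step criterion: Proof of Theorem~\ref{thm:overlap}}

For a signed kernel on $\cX$ let $\|\cdot\|$ be the supremum over $x$ of the total variation norms. We need the zero-two law with a rate. For completeness we give the classical binomial argument, cf.\ \cite{OS,Fog}.

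\begin{lemma}\label{lem:zerotwo}
Under \eqref{O} we have $\|P^n-P^{n+\ell}\|=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $A=P^{m+\ell}$ and $L=(I+P^\ell)/2$. Since $A\ge\varepsilon Q$ and $A=P^mP^\ell\ge\varepsilon QP^\ell$, there is a Markov kernel $Q'$ with $A=\varepsilon QL+(1-\varepsilon)Q'$. As $L$ commutes with $A$, we get $A^{j+1}=\varepsilon QA^jL+(1-\varepsilon)Q'A^j$. By induction there are Markov kernels $Q_{j,i}$ with
\[
A^j=\sum_{i=0}^j\binom ji\varepsilon^i(1-\varepsilon)^{j-i}Q_{j,i}L^i .
\]
Expanding $L^i$ and using unimodality of the binomial coefficients gives
\[
\|L^i(I-P^\ell)\|\le2^{1-i}\binom{i}{\lfloor i/2\rfloor}=O\big((i+1)^{-1/2}\big).
\]
The binomial mean of $(i+1)^{-1}$ is at most $1/(\varepsilon(j+1))$. By Jensen's inequality, $\|A^j(I-P^\ell)\|=O(j^{-1/2})$. The claim follows because $\|P^n(I-P^\ell)\|$ is nonincreasing in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
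Let $\zeta$ be a fixed point of $\cT_0$ and $W\sim\zeta_x$. Then $\cL(\gamma^{-n}W)=\int\zeta_y\,P^n(x,dy)$. Total variation is invariant under scaling, so the distance between $\cL(W)$ and $\cL(\gamma^{-\ell}W)$ is at most $\|P^n-P^{n+\ell}\|$ for every $n$. By Lemma~\ref{lem:zerotwo} the two laws agree, which forces $W=0$. By Theorem~\ref{thm:all}, \eqref{U} holds and $\cT$ has at most one fixed point.

The implications (ii)$\Rightarrow$(iv)$\Rightarrow$(i) and the formula for $\eta$ follow as in Theorem~\ref{thm:existence}. Put $Z_t=\gamma^t|R_t^\psi|$. Since $\bP_x[Z_t>1\mid\cF_t]=q_{X_t}(t)$, (F2) shows that (iii) is equivalent to
\begin{equation}\label{eq:eventually}
Z_t\le1\text{ for all large }t,\quad\bP_x\text{-almost surely for every }x.
\end{equation}

(i)$\Rightarrow$(iii). Let $\phi$ be as in Theorem~\ref{thm:existence}(ii), and let $\Delta=\sup_t|G_t^\phi-G_0^\phi|$. In the notation of \eqref{eq:psi},
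\[
(1-\gamma^\ell)(V-\phi(x))=\big(U'+\gamma^{m+\ell}\phi(y)-\phi(x)\big)-\gamma^\ell\big(U+\gamma^m\phi(y)-\phi(x)\big).
\]
The laws of $(U,y)$ and $(U',y)$ are bounded above by $\varepsilon^{-1}\cL_x(G_m,X_m)$ and $\varepsilon^{-1}\cL_x(G_{m+\ell},X_{m+\ell})$, respectively. So $|V-\phi(x)|$ exceeds $2u/(1-\gamma^\ell)$ with probability at most $2\varepsilon^{-1}\bP_x[\Delta>u]$. By Lemma~\ref{lem:center}(b), for all $x$ and $u>0$,
\begin{equation}\label{eq:close}
\bP_x[\Delta>u]<\frac{\varepsilon}{2d+2}\quad\Longrightarrow\quad|\psi(x)-\phi(x)|\le\frac{2u}{1-\gamma^\ell}.
\end{equation}
Now $\gamma^n(\Delta\circ\theta^n)=\sup_{t\ge n}|G_t^\phi-G_n^\phi|\to0$ almost surely. By (F1) and the Markov property, $\bP_{X_n}[\Delta>a\gamma^{-n}]\to0$ almost surely for every $a>0$. With \eqref{eq:close} this gives $\gamma^n(\psi(X_n)-\phi(X_n))\to0$. Hence $G_n^\psi$ converges almost surely. In particular $Z_t\to0$, and \eqref{eq:eventually} holds.

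(iii)$\Rightarrow$(ii). A delay of order $\log n$ hardly changes the law of the chain after $n$ steps, but it reduces the discounted rewards by a power of $n$. To use this, let $n$ run through the powers of two. Let $s=s(n)$ be the smallest multiple of $\ell$ with $\gamma^s\le n^{-2}$. Then $s=O(\log n)$, and we consider only $n$ so large that $s\le n$. Let $A_n=\{\max_{t<4n}Z_t>\gamma^{-2n}\}$. Since $Z_t\circ\theta^j=\gamma^{-j}Z_{t+j}$, we have
\[
E_n:=\theta^{-2n}A_n=\Big\{\max_{2n\le t<6n}Z_t>1\Big\},\qquad
E'_n:=\theta^{-2n-s}A_n=\Big\{\max_{2n+s\le t<6n+s}Z_t>\gamma^s\Big\}.
\]
Both events lie in $\cF_{8n}$. By the Markov property and Lemma~\ref{lem:zerotwo},
\[
\big|\bP_x[E_n\mid\cF_n]-\bP_x[E_n'\mid\cF_n]\big|\le\|P^n-P^{n+s}\|=O(n^{-1/2}\log n),
\]
which is summable over the powers of two.

By \eqref{eq:eventually}, almost surely only finitely many $E_n$ occur. Apply (F2) along each of the three sequences $n=2^r8^j$, $r\in\{0,1,2\}$. It gives $\sum_n\bP_x[E_n\mid\cF_n]<\infty$, and hence $\sum_n\bP_x[E'_n\mid\cF_n]<\infty$, almost surely. By (F2) again, only finitely many $E_n'$ occur. So almost surely, for all large $n$,
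\[
\sum_{3n\le t<6n}Z_t\le3n\gamma^s\le3/n.
\]
Summing over the powers of two gives (ii).
\end{proof}

\end{document}
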